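# How to separate with a tree: Nearly tight approximation bounds for connected separators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The *connected separator* problem asks for a cheapest connected set of non-terminal vertices whose removal disconnects given terminals from one another. Minimum cost tree cover is a special case, and there the connectivity requirement leaves the approximation ratio at 2. We show that the general case is different, and we determine its approximability up to lower-order factors.

For any number of terminals in an $n$-vertex graph, we give an $O(\log n)$-approximation algorithm under edge costs and an $O(\log^2 n)$-approximation algorithm under vertex weights. Unless *NP* has quasi-polynomial time algorithms, neither exponent can be lowered, even for two terminals. The first lower bound holds already for unit costs. The edge-cost algorithm is a general reduction that removes the connectivity requirement at a loss of $O(\log n)$. It also gives polylogarithmic ratios for connected multicut and connected odd cycle transversal under edge costs.

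## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices with a set $Z\subseteq V$ of at least two *terminals*. A set $X\subseteq V-Z$ is a *separator* if no component of $G-X$ contains two terminals, and it is a *connected separator* if $G[X]$ is also connected. We consider two objectives. Under *edge costs* $l_e\ge0$, we seek a tree $T$ in $G-Z$ of minimum cost $l(T)$ such that $V(T)$ is a separator. Under *vertex weights* $w_v\ge0$, we seek a connected separator of minimum weight. When $Z=\{s,t\}$ we speak of *$s$-$t$ separators*.

If one pendant terminal is attached to every vertex of a graph, the separators are exactly the vertex covers of that graph. The edge-cost problem then becomes the *tree cover* problem of Arkin, Halldórsson, and Hassin [2]. Fujito [9] approximated tree cover within a factor of 2, the ratio known for vertex cover itself. Under vertex weights, he showed that the right ratio for connected vertex cover is logarithmic [8].

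Without connectivity, general separators are as easy to approximate as vertex covers. A minimum weight separator, or node multiway cut, can be approximated within a factor of 2 [11], and computed exactly for two terminals. One may therefore ask whether connectivity is free for separators too, and if it is not, what it costs.

The unweighted connected $s$-$t$ separator problem is fixed-parameter tractable [18] and *NP*-hard [19]. Algorithms for it, and for connected odd cycle transversal, have been given on special graph classes [19, 6]. We know of no earlier polylogarithmic guarantee for either problem on general graphs.

In this paper we prove the bounds in the last two rows of the following table. The lower bounds hold for two terminals and every fixed $\varepsilon>0$, assuming $NP\not\subseteq QP=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. All of our algorithms are deterministic and run in polynomial time.

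| | edge costs | vertex weights |
|---|---|---|
| connected vertex cover | $2$ [9] | $O(\log n)$ [8] |
| connected separator, algorithm | $O(\log n)$ (Corollary 5) | $O(\log^2 n)$ (Theorem 8) |
| connected separator, hardness | $\log^{1-\varepsilon}n$ (Theorem 13) | $\log^{2-\varepsilon}n$ (Theorem 16) |

Thus, under either objective, passing from covers to cuts costs essentially one logarithm.

Narayanaswamy and Sadagopan [19] claim a lower bound of $\log^{2-\varepsilon}n$ for the *unweighted* $s$-$t$ problem. Corollary 5 refutes this claim, unless the complexity assumption behind it fails. Their reduction from group Steiner tree joins a new vertex to all members of a group, and a separator can use that vertex as a shortcut between the members. Theorem 16 shows, by a different reduction, that their exponent is the correct one for vertex weights.

### 1.1 Separation Requirements

Our edge-cost algorithm works in a wider setting. A *separation requirement* consists of a possibly empty terminal set $Z$ and a family $\Pi$ of partitions of $Z$. The family must be closed under refinement and recognizable in polynomial time. A set $X\subseteq V-Z$ is *feasible* if the components of $G-X$ induce on $Z$ a partition in $\Pi$. The requirement may in addition demand that $G-X$ be bipartite.

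Separators, vertex multicuts, and odd cycle transversals are all of this form. Any superset of a feasible set within $V-Z$ is feasible. The *plain problem* asks for a feasible set of minimum vertex weight, with no connectivity condition. The *tree problem* asks for a tree in $G-Z$ of minimum edge cost whose vertex set is feasible. We show in Theorem 4 that the tree problem reduces to the plain problem at a loss of $O(\log n)$.

### 1.2 Hitting vs. Cutting

A tree cover must visit every connected set of two or more vertices. This is why the algorithm of [9] can charge its cost to the clusters obtained by contracting a minimum spanning tree. A separator is free to avoid most clusters, but a weaker property survives: *a connected set that a separator avoids lies entirely on one side of it*. Paying for the connected clusters that a solution hits is therefore a cut problem, and both of our algorithms rest on this fact.

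For edge costs we use the deterministic decomposition of Fakcharoenphol, Rao, and Talwar [7], carried out inside induced subgraphs so that the clusters are connected. We combine it with the reweighting method of Charikar et al. [5].

For vertex weights we round a linear program that assigns an interval to each vertex. We take a level set as the separator, and then repeatedly double the length of the interval spanned by each of its components. The program is handled by the round-or-cut method [4].

The lower bounds are recursive, and each level of the recursion adds to the gap. They borrow from the diamond graphs of Imase and Waxman [15] and from the group Steiner tree lower bound of Halperin and Krauthgamer [14]. The additional ingredient is a system of switches through which any $s$-$t$ cut selects a candidate solution in each subinstance that it enters.

## 2 Algorithm for Edge Costs

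Fix a root $r\in V-Z$, and let $W$ be the vertex set of its component in $G-Z$. For a family $\mathcal K$ of sets, let $\mathcal K[X]$ denote the members that meet $X$.

A *cluster system* is a laminar family $\mathcal K$ of nonempty connected subsets of $W$, with $W\in\mathcal K$. It comes with weights $w_K\ge0$ on the clusters and lengths $\hat l_e\ge0$ on the edges of $G[W]$, such that:

- **(C1)** given $X\subseteq W$, one can efficiently find a tree in $G[W]$ that contains $X\cup\{r\}$ and costs at most $w(\mathcal K[X])$;
- **(C2)** $w(\mathcal K[V(T)])\le\hat l(T)$ for every tree $T$ in $G[W]$ containing $r$;
- **(C3)** $\hat l_e=0$ whenever $l_e=0$.

**Lemma 1.** *Given $\mu_e\ge0$ on the edges of $G[W]$ with $M=\sum_e\mu_el_e>0$, one can compute in polynomial time a cluster system with $\sum_e\mu_e\hat l_e\le96M\ln(n+1)$.*

*Proof.* For $U\subseteq W$, let $d_U$ be the $l$-distance in $G[U]$, and let $B_U(v,t)=\{u\in U:d_U(v,u)\le t\}$. Let $\partial_U(K)$ be the set of edges of $G[U]$ with exactly one end in $K$. Define
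$$\mathrm{vol}_U(v,t)=\frac Mn+\sum_{e=uu'\in E(G[U])}\mu_e\min\Big\{l_e,\ \big(t-\min\{d_U(v,u),d_U(v,u')\}\big)^+\Big\}.$$
This quantity lies in $[M/n,\,M/n+M]$ and is nondecreasing in $U$. It is continuous and piecewise linear in $t$, with right derivative at least $\mu(\partial_U(B_U(v,t)))$. Put $\beta(u)=M/n+\sum_{e\ni u}\mu_el_e$. Then $\beta(W)\le3M$ and $\mathrm{vol}_U(v,t)\le\beta(B_U(v,t))$.

Let $\rho_0$ be the total cost of $G[W]$, and let $\rho_i=2^{-i}\rho_0$. The only cluster of level 0 is $W$. To divide a cluster of level $i-1$, set $U$ equal to it and repeat the following until $U$ is empty.

1. Choose a center $v\in U$ maximizing $\mathrm{vol}_U(v,\rho_i)$.
2. Among the balls $K=B_U(v,t)$ with $\rho_i\le t<2\rho_i$, choose one minimizing $\mu(\partial_U(K))/\beta(K)$.
3. Make $K$ a cluster of level $i$, and remove it from $U$.

We stop at the first level at which $2\rho_i$ is at most the smallest positive cost. Every cluster of level $i$ is connected and has diameter at most $4\rho_i$. The clusters of the last level have diameter 0, and no edge of cost 0 is ever cut.

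Give a cluster $K$ of level $i$ weight $8\rho_i$ if $r\notin K$, and weight 0 otherwise. Put $\hat l_e=32\rho_i$ if the ends of $e$ are first separated at level $i$, and $\hat l_e=0$ if they are never separated. Then (C3) holds.

For (C1), choose a representative in each cluster, taking $r$ whenever possible. For each $K\in\mathcal K[X]$ of positive level, join its representative to that of its parent. This costs at most $w_K$. Then join each vertex of $X$, at no cost, to the representative of its last cluster.

For (C2), note that if $T$ meets $K$ and $r\notin K$, then some edge of $T$ leaves $K$. An edge first cut at level $i$ leaves clusters of total weight at most $\sum_{j\ge i}16\rho_j\le32\rho_i$.

It remains to bound $\sum_e\mu_e\hat l_e$. When $K$ is chosen, the right derivative of $\ln\mathrm{vol}_U(v,t)$ is at least $\mu(\partial_U(K))/\beta(K)$ throughout $[\rho_i,2\rho_i)$. Integration gives
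$$\rho_i\,\mu(\partial_U(K))\le\beta(K)\,\varphi(K),\qquad\text{where }\varphi(K)=\ln\frac{\mathrm{vol}_U(v,2\rho_i)}{\mathrm{vol}_U(v,\rho_i)}.$$
Suppose a child of $K$ is cut from $U'$ with center $v'$. Since $U'\subseteq U$, the choice of $v$ implies
$$\mathrm{vol}_{U'}(v',2\rho_{i+1})\le\mathrm{vol}_U(v',\rho_i)\le\mathrm{vol}_U(v,\rho_i).$$
Hence the values $\varphi(K)$ of the clusters containing a given vertex telescope, and they sum to at most $\ln(n+1)$. Every cut edge belongs to $\partial_U(K)$ for a cluster $K$ of the level at which it is first cut. Therefore $\sum_e\mu_e\hat l_e\le32\,\beta(W)\ln(n+1)$.

Finally, we merge clusters that are equal as sets and add up their weights. □

**Lemma 2.** *If $G[W]$ has an edge of positive cost, one can compute in polynomial time a list of cluster systems with the following property. For every tree $T$ in $G[W]$ containing $r$, some system in the list satisfies $w(\mathcal K[V(T)])\le O(\log n)\,l(T)$.*

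*Proof.* Let $k$ be the number of edges of positive cost, and let $A=\lceil192\ln(n+1)\rceil$. Start with $q_e=1$ on these $k$ edges, and perform $k^2$ rounds.

In each round, put $p_e=q_e/\sum_fq_f$. Apply Lemma 1 with $\mu_e=(p_e+1/k)/l_e$ on these edges and $\mu_e=0$ on the others, so that $M=2$. The ratios $\sigma_e=\hat l_e/l_e$ satisfy $\sum_ep_e\sigma_e\le A$ and $\sigma_e\le kA$. Now multiply each $q_e$ by $1+\sigma_e/(kA)$, which is at least $2^{\sigma_e/(kA)}$.

In one round $\sum_eq_e$ grows by a factor of at most $1+1/k$, so it ends at no more than $k\exp(k)\le\exp(2k)$. It follows that, for each edge $e$, the average of $\sigma_e$ over the rounds is at most $2A/\ln2<3A$. By (C3), the average of $\hat l(T)$ is at most $3A\,l(T)$, and (C2) completes the proof. □

We next turn a cluster system into an instance $H$ of the plain problem. The *blocks* are the clusters together with the singletons $\{v\}$ for $v\in V-W$. Fix a rooted spanning tree in each block $K$, and let $p_K(v)$ be the depth of $v$ in it.

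The graph $H$ has a vertex for each block, and $\{z\}$ plays the role of the terminal $z$. For every edge $uv\in E$ and all blocks $K\ni u$ and $K'\ni v$, join $K$ to $K'$ by a new path of length 3 or 4, having the parity of
$$p_K(u)+1+p_{K'}(v).$$
The path is a cycle if $K=K'$. One path for each pair of blocks and each parity suffices, so $H$ has $O(n^2)$ vertices. The clusters keep their weights, and every other non-terminal gets weight $w(\mathcal K)$.

**Lemma 3.** *(i) If $X\subseteq W$ is feasible in $G$, then $\mathcal K[X]$ is feasible in $H$.*

*(ii) Let $\mathcal X\subseteq\mathcal K$ be feasible in $H$, and let $X=\{v\in W:\mathcal K[\{v\}]\subseteq\mathcal X\}$. Then $X$ is feasible in $G$, and $\mathcal K[X]\subseteq\mathcal X$.*

*Proof.* (i) Suppose two blocks $K$ and $K'$ avoid $X$ and are joined by one of the new paths. Then $G-X$ contains a walk of the same parity between the roots of their spanning trees. In $H-\mathcal K[X]$, every cycle and every path between terminals is a concatenation of such new paths. So terminals connected in $H-\mathcal K[X]$ are connected in $G-X$, and an odd cycle in $H-\mathcal K[X]$ yields an odd closed walk in $G-X$.

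(ii) The inclusion is immediate from the definition of $X$. For each $v\notin X$, choose a block $K(v)\notin\mathcal X$ containing $v$. An edge $uv$ of $G-X$ gives a walk from $K(u)$ to $K(v)$ in $H-\mathcal X$, with the parity of $p_{K(u)}(u)+1+p_{K(v)}(v)$. So terminals connected in $G-X$ are connected in $H-\mathcal X$. Along a cycle of $G-X$ every depth is counted twice, so an odd cycle yields an odd closed walk in $H-\mathcal X$. □

The algorithm is given in Fig. 1, where $\mathcal A$ is any algorithm for the plain problem.

> 1. For each $r\in V-Z$ whose component $W$ in $G-Z$ is feasible do
>    - 1-1. If all edges of $G[W]$ cost 0, record a spanning tree of $G[W]$ and go to the next $r$.
>    - 1-2. For each cluster system given by Lemma 2 do
>      - Build $H$, and let $\mathcal X$ be the output of $\mathcal A$ on $H$.
>      - If $\mathcal X\not\subseteq\mathcal K$, set $\mathcal X\leftarrow\mathcal K$.
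>      - Define $X$ as in Lemma 3(ii), and record the tree given by (C1).
> 2. Output the cheapest recorded tree.

Figure 1: Algorithm TS for the tree problem

**Theorem 4.** *Suppose the plain problem for a separation requirement has a polynomial-time $\alpha(N)$-approximation algorithm on all vertex-weighted graphs with at most $N$ vertices. Then TS approximates the tree problem within a factor of $O(\log n)\cdot\alpha(O(n^2))$.*

*Proof.* The set $\mathcal K=\mathcal K[W]$ is feasible in $H$ by Lemma 3(i), and the replacement in Step 1-2 does not increase the weight. By Lemma 3(ii) and (C1), every tree recorded in that step is feasible and costs at most $w(\mathcal X)$.

Let $T^*$ be an optimal tree and take $r\in V(T^*)$, so that $W$ is feasible. If Step 1-1 applies, a solution of cost 0 is found. Otherwise, consider the system that Lemma 2 provides for $T^*$. By Lemma 3(i), the optimum of $H$ is at most $w(\mathcal K[V(T^*)])\le O(\log n)\,l(T^*)$. □

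The plain problem has ratio 2 for separators [11], and ratio $O(\log k)$ for vertex multicut with $k\ge2$ pairs [10, 11]. For odd cycle transversal it has ratio $O(\sqrt{\log N})$, through Min 2CNF Deletion [1]. For that reduction, use a clause $L_v\vee R_v$ of weight $w_v$ for each vertex, and undeletable clauses $\neg L_u\vee\neg L_v$ and $\neg R_u\vee\neg R_v$ for each edge.

**Corollary 5.** *Under edge costs, connected separator is approximable within $O(\log n)$, connected multicut with $k\ge2$ pairs within $O(\log n\log k)$, and connected odd cycle transversal within $O(\log^{3/2}n)$. The same ratios hold for minimizing the number of vertices.*

## 3 Algorithm for Vertex Weights

We try each vertex as a root $r$ of an optimal connected separator $X^*$, and define $W$ as before. The following program has variables $x_v,a^z_v,b^z_v\in[0,1]$ for $v\in V$ and $z\in Z$. We fix $x_r=1$, $x_v=0$ for $v\notin W$, and $b^z_z=0$.

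$$\text{(P)}\quad\begin{array}{llll}\min&w\cdot x=\sum_{v\in W}w_vx_v\\ \text{subject to:}&a^z_u\le b^z_v&u=v\text{ or }uv\in E&(1)\\ &a^z_v+b^{z'}_v\ge1&z\ne z'&(2)\\ &b^z_v-a^z_v\le x_v&&(3)\\ &b^z_u-a^z_v\le x(C)&u,v\in K&(4)\end{array}$$

In (4), $K$ ranges over the connected subsets of $W-\{r\}$, and $C$ over the subsets of $W-K$ that meet every path from $K$ to $r$ in $G[W]$.

To see that (P) is a relaxation, let $x$ be the indicator vector of $X^*$. Let $[a^z_v,b^z_v]$ be $[0,1]$ on $X^*$, $[0,0]$ on the component of $z$ in $G-X^*$, and $[1,1]$ elsewhere. Then (1)–(3) hold. If $K$ avoids $X^*$, the left side of (4) is 0, because $K$ is connected. Otherwise $X^*$ contains a path from $K$ to $r$, and so $x(C)\ge1$.

We do not solve (P). Given a point satisfying (1)–(3), we either round it or find a violated constraint (4). Put
$$a_v=\min_za^z_v,\qquad b_v=\min_zb^z_v,\qquad I_v=[a_v,b_v].$$
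By (1), each $I_v$ is nonempty, and the intervals of adjacent vertices intersect. Hence $I(K)=\bigcup_{v\in K}I_v$ is an interval for every connected set $K$. If $z$ attains the minimum in $a_v$, then
$$b_u-a_v\le b^z_u-a^z_v\quad\text{for all }u.\tag{5}$$
In particular, the length $|I_v|$ is at most $x_v$.

**Lemma 6.** *For $0<\theta<1/2$, the set $X_\theta=\{v:\theta\in I_v\}$ meets every path between two terminals.*

*Proof.* Follow a path that starts at a terminal $z$ and avoids $X_\theta$. We have $b^z_z<\theta$. Suppose $b^z_v<\theta$, and let $u$ be the next vertex. Then $a_u\le a^z_u<\theta$, and $u\notin X_\theta$ gives $b_u<\theta$. By (2), $b^{z'}_u>1/2$ for every $z'\ne z$. So $u$ is not another terminal, and $b^z_u=b_u<\theta$. The lemma follows by induction. □

Let $\Theta$ consist of those $\theta\in(0,1/2)$ that lie in no interval $I_v$ of length less than $1/(4n)$. It has measure at least $1/4$, and $X_\theta\subseteq W$ for all $\theta\in\Theta$. Let $\Lambda$ be the set of numbers $2^j/(4n)$, for integers $j\ge0$, that are at most 1. For $\lambda\in\Lambda$ define
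$$A_\lambda=(\theta-2\lambda,\ \theta+2\lambda),\qquad W_\lambda=\{v\in W:I_v\cap A_\lambda\ne\emptyset\},$$
$$\Psi_\lambda(\theta)=\sum_{v\in W_\lambda}w_v\min\{1,x_v/\lambda\}.$$
Call a set $Y$ with $r\in Y\subseteq W$ *$\lambda$-wide* if every component $K$ of $G[Y]$ not containing $r$ satisfies $\theta\in I(K)$ and $|I(K)|\ge\lambda$.

We use the following known fact about node-weighted Steiner trees [16, 13]. Suppose the optional vertices have capacities $y_v$ that allow each required vertex, separately, to send one unit of flow to a fixed required vertex. Then one can efficiently connect all the required vertices using optional vertices of total weight $O(\log n)\sum_vw_vy_v$.

**Lemma 7.** *Given a $\lambda$-wide set $Y$, one can in polynomial time either find a violated constraint (4), or extend $Y$ to a $2\lambda$-wide set by adding weight $O(\log n)\Psi_\lambda(\theta)$.*

*Proof.* Call a component $K$ of $G[Y]$ *short* if $r\notin K$ and $I(K)\subseteq A_\lambda$. Any other component either contains $r$ or already has $|I(K)|\ge2\lambda$.

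For each short $K$, compute a maximum flow from $K$ to $r$ in $G[W]$, with capacities $x_v$ on the vertices outside $K$. If its value is below $\lambda$, a minimum vertex cut $C$ has $x(C)<|I(K)|$. Since $|I(K)|=b_u-a_v$ for some $u,v\in K$, inequality (5) then gives a violated constraint. So assume that each short component can send a flow of value $\lambda$.

Call $v\in W_\lambda$ an *exit* if $v=r$ or $I_v\not\subseteq A_\lambda$. Form a Steiner tree instance from $G[W_\lambda]$ as follows. Contract each short component to a required vertex, and add a new required vertex $r^*$ adjacent to all the exits.

If $I_v\subseteq A_\lambda$, then every neighbor of $v$ in $W$ belongs to $W_\lambda$. Hence a path from a short component to $r$ stays in $W_\lambda$ until it reaches an exit. Decompose the flow of value $\lambda$ into simple paths, divert each path to $r^*$ at its first exit, and scale by $1/\lambda$. This gives a unit flow that respects the capacities $y_v=\min\{1,x_v/\lambda\}$. We therefore obtain a Steiner tree of weight $O(\log n)\Psi_\lambda(\theta)$.

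Add to $Y$ the optional vertices on the tree paths from the short components to $r^*$. Every new component contains an old one, and every short component is now joined to an exit. So each new component either contains $r$, or has an interval that contains both $\theta$ and a point outside $A_\lambda$. □

> 1. Choose $\theta\in\Theta$ minimizing $\Psi(\theta)=w(X_\theta)+\sum_{\lambda\in\Lambda}\Psi_\lambda(\theta)$.
> 2. Set $Y\leftarrow X_\theta\cup\{r\}$.
> 3. For each $\lambda\in\Lambda$ in increasing order, extend $Y$ by Lemma 7. If a violated constraint is found, return it.
> 4. Output $Y$.

Figure 2: Procedure ROUND for a point satisfying (1)–(3)

**Theorem 8.** *A minimum weight connected separator, for any number of terminals, can be approximated in polynomial time within a factor of $O(\log^2n)$.*

*Proof.* Consider the procedure in Fig. 2. Step 1 is efficient, since $\Psi$ and the indicator of $\Theta$ are step functions with $O(n\log n)$ breakpoints. The set in Step 2 is $1/(4n)$-wide, and it is a separator by Lemma 6. If Step 4 is reached, $Y$ is $\lambda$-wide for some $\lambda>1$. All intervals lie in $[0,1]$, so $Y$ is then connected.

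The values of $\theta$ for which $v\in W_\lambda$ have measure at most $x_v+4\lambda$, and
$$(x_v+4\lambda)\min\{1,x_v/\lambda\}\le5x_v.$$
Consequently $\int_\Theta\Psi\le(1+5|\Lambda|)\,w\cdot x$, and the chosen $\theta$ has $\Psi(\theta)=O(\log n)\,w\cdot x$. By Lemma 7,
$$w(Y)\le w_r+O(\log n)\Psi(\theta)=O(\log^2n)\,w\cdot x.$$

For a budget $B$, run the ellipsoid method [12] on the constraints of (P) together with $w\cdot x\le B$. At each query, check the explicit constraints and then call ROUND. Stop as soon as ROUND outputs a set. If $r\in X^*$ and $B\ge w(X^*)$, the polytope is nonempty, so the method cannot declare it empty. It must therefore stop within polynomially many queries, with a solution of weight $O(\log^2n)B$.

We try $B=0$ and the successive doublings of the smallest positive weight, until the total weight is reached. The best solution found has the claimed ratio. □

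## 4 Hardness of Approximation

From now on $Z=\{s,t\}$. To show that $X$ is a separator, it suffices to color $G-X$ with 0 and 1 so that $s$ has color 0, $t$ has color 1, and no edge joins different colors.

### 4.1 Switches

Let $\mathcal S$ be a finite alphabet partitioned into $m$ nonempty *groups*, and let $h\ge1$. We assign a pair of vertices $(s_p,t_p)$ to every word $p$ over $\mathcal S$ of length at most $h$.

The empty word gets the pair $(s,t)$. For each word $p$ with $|p|<h$ and each group $\{S_1,\dots,S_d\}$, create new vertices $c_1,\dots,c_{d-1}$, called *switches*. Put $c_0=s_p$ and $c_d=t_p$, and assign the pair $(c_{k-1},c_k)$ to the child $pS_k$. No edges are created yet. In all the colorings below, $s$ has color 0 and $t$ has color 1.

**Lemma 9.** *(i) For every coloring of the switches, there is a prefix-closed set of "selected" words, containing the empty word, with two properties. For each selected $p$, the colors of $s_p$ and $t_p$ differ. Each selected $p$ with $|p|<h$ has exactly one selected child in each group.*

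*(ii) Let $\mathcal R$ contain exactly one letter of each group, and call a word "idle" if it has a letter outside $\mathcal R$. The switches and the idle words can be colored so that, for each idle $p$, the vertices $s_p,t_p$ and all extensions of $p$ have the color of $p$.*

*Proof.* (i) If the colors of $c_0$ and $c_d$ differ, then so do those of $c_{k-1}$ and $c_k$ for some $k$. Select one such child in each group, working from the empty word downwards.

(ii) Work downwards, keeping $s_p$ colored 0 and $t_p$ colored 1 whenever $p$ is not idle. For such a word $p$ and a group with $S_k\in\mathcal R$, give color 0 to $c_1,\dots,c_{k-1}$ and color 1 to $c_k,\dots,c_{d-1}$. Every child other than $pS_k$ then has a pair of one color, and it takes that color. An idle word passes its color to all of its new switches and children. □

### 4.2 Unit Costs

An instance of *3-dimensional matching* is a set $\mathcal S$ of triples $(j,e,e')$ with $1\le j\le m$ and $1\le e\le m<e'\le2m$. A *matching* is a set of triples no two of which agree in any coordinate. Petrank [21] proved that, for some constant $\varepsilon_0\in(0,1)$, it is *NP*-hard to distinguish between the following cases:

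- a *yes-instance* has a matching of size $m$;
- a *no-instance* has no matching larger than $(1-\varepsilon_0)m$.

We may assume that every possible value of each coordinate occurs in some triple. Group the triples by their first coordinate, and create the switches.

For each word $p$ we define a graph $D(p)$ with two *poles* and a *middle* vertex.

- If $|p|=h$, then $D(p)$ is a path with two edges. Its ends are the poles, and its inner vertex is the middle.
- If $|p|<h$, take *junctions* $o_0,\dots,o_{2m}$. For each triple $S=(j,e,e')$, insert two fresh copies of $D(pS)$, one with poles $o_{e-1},o_e$ and one with poles $o_{e'-1},o_{e'}$. The poles of $D(p)$ are $o_0$ and $o_{2m}$, and its middle is $o_m$.

The copies between $o_{e-1}$ and $o_e$ form the $e$-th *bundle*. If $|p|=h-i$, the poles of $D(p)$ are at distance $L_i=2(2m)^i$, and the middle is at distance $L_i/2$ from each of them.

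Let $D$ be the graph of the empty word, and let $L=L_h$. The graph $G$ consists of $D$, the terminals, the switches, and the following connections. Both poles of $D$ are adjacent to both $s$ and $t$. The middle of every copy of every $D(p)$, including $D$ itself, is joined to each of $s_p$ and $t_p$ by a new path with $(h+1)L$ edges, called a *link*.

**Lemma 10.** *For a yes-instance, $G$ has a separator that is the vertex set of a path with $L$ edges.*

*Proof.* Apply Lemma 9(ii) to a matching $\mathcal R$ of size $m$. In a copy whose word is not idle, each bundle contains exactly one copy whose word is not idle. Following these copies recursively gives a path with $L$ edges between the poles of $D$. Its vertex set $X$ contains the middle and all the junctions of every non-idle copy.

Each vertex of $D-X$ is a non-pole vertex of a unique maximal idle copy, and the poles of that copy lie in $X$. Give the vertex the color of this copy's word. Give the inner vertices of each link the color of the switch or terminal at its end.

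No edge of $D-X$ joins different colors. The middle of an idle copy has the same color as both of its links, and every other middle lies in $X$. Hence $X$ is a separator. □

**Lemma 11.** *Consider a no-instance, with selected words as in Lemma 9(i). Let $C$ be a copy of $D(p)$, where $p$ is selected and $|p|=h-i$. Let $F$ be a connected subgraph of $C$ that contains both poles of $C$ and the middle of every copy in $C$ with a selected word, including $C$ itself. Then $|E(F)|\ge(1+\varepsilon_0i/4)L_i$.*

*Proof.* We use induction on $i$, the case $i=0$ being clear. For $i\ge1$, write $\ell=L_{i-1}$ and $\Delta=\varepsilon_0(i-1)\ell/4$. Since $F$ connects the poles of $C$, it contains all the junctions. Moreover, each bundle has a copy within which $F$ connects the two poles. We say that such a copy is *crossed*.

A crossed copy contains at least $\ell$ edges of $F$. If its word is selected, it contains at least $\ell+\Delta$ edges, by induction.

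Now let $C'$ be a selected copy in a bundle that is not crossed. Then $F\cap C'$ has exactly two components, one for each pole, and one of them contains the middle of $C'$. Adding a path of $\ell/2$ edges from the middle to the other pole connects them. By induction, $C'$ contains at least $\ell/2+\Delta$ edges of $F$.

It follows that a bundle with $k_e$ selected copies contains at least
$$\ell+k_e\Delta+(k_e-1)^+\,\ell/2$$
edges of $F$. The selected children of $p$ give $m$ triples with distinct first coordinates, so $\sum_ek_e=2m$. Discarding at most $\sum_e(k_e-1)^+$ of these triples leaves a matching. Thus $\sum_e(k_e-1)^+\ge\varepsilon_0m$. Summing over the $2m$ bundles, we obtain
$$|E(F)|\ge2m\ell+2m\Delta+\varepsilon_0m\ell/2=(1+\varepsilon_0i/4)L_i.\qquad\square$$

**Lemma 12.** *For a no-instance, every connected separator $X$ of $G$ has $|X|\ge(1+\varepsilon_0h/4)L+1$.*

*Proof.* The set $X$ contains both poles of $D$. If it also contains a switch, then it contains a whole link, and the bound holds. Suppose it contains no switch. Then $X\cap V(D)$ is connected in $D$, and $X$ can meet a link only if it contains the middle vertex at the end of that link.

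Color a switch 0 if it lies in the component of $s$ in $G-X$, and 1 otherwise. Apply Lemma 9(i). For a selected word $p$, the two links of any copy of $D(p)$ form a path from $s_p$ to $t_p$, which $X$ must meet. So $X$ contains the middle of that copy. Now apply Lemma 11 to a spanning tree of $D[X\cap V(D)]$. □

**Theorem 13.** *For the connected $s$-$t$ separator problem with unit costs, whether edges or vertices are counted, no polynomial-time algorithm achieves*

*(a) a constant ratio, unless $P=NP$;*

*(b) ratio $\log^{1-\varepsilon}n$ for a fixed $\varepsilon>0$, unless $NP\subseteq QP$;*

*(c) ratio $o(\log n/\log\log n)$, unless $NP\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.*

*Proof.* Let $\nu$ be the size of the matching instance. The graph $G$ is built in time $\nu^{O(h)}$, and $2^h\le n\le\nu^{O(h)}$. By Lemmas 10 and 12, any ratio below $1+\varepsilon_0h/8$ distinguishes yes-instances from no-instances.

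For (a), let $h$ be a large constant. For (b), we may assume $\varepsilon<1$. Let $h=\lceil\log\nu\rceil^c$ with an integer $c\ge1/\varepsilon$. Then $\log n=O(h^{1+1/c})$, and so $\log^{1-\varepsilon}n=o(h)$. For (c), let $h=\lceil\nu^\gamma\rceil$ for an arbitrary fixed $\gamma>0$. Then $\log n/\log\log n=O(h/\gamma)$, and the total running time is $2^{O(\nu^\gamma\log\nu)}$. □

### 4.3 Vertex Weights

We use label cover in its standard form [22, 3]. Given a 3SAT formula of size $\nu$ and $0<\eta<1/2$, one can construct in time $\nu^{O(\log(1/\eta))}$ the following objects: a regular bipartite graph, a label set $\Sigma$ of size $\eta^{-O(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling *satisfies* $e=uv$, with $u$ on the left, if $\pi_e$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all the edges. Otherwise every labeling satisfies less than an $\eta$ fraction of them.

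The next lemma is the set cover reduction of Lund and Yannakakis [17], with a simple universe that suffices here.

**Lemma 14.** *Given a 3SAT formula of size $\nu$ and $h\ge2$, one can construct in time $\nu^{O(h\log h)}$ a universe $U$ and an indexed family $\mathcal S$ of $\nu^{O(\log h)}$ subsets of $U$, partitioned into $m$ groups. If the formula is satisfiable, one set from each group suffices to cover $U$. Otherwise every cover has more than $(h+1)m$ sets.*

*Proof.* Put $g=4(h+1)$ and $\eta=1/(2g^2)$. Each vertex $v$ of the label cover graph gives a group $\{S_{v,\sigma}:\sigma\in\Sigma\}$. The universe consists of the pairs $(e,Q)$, where $e=uv$ is an edge, $Q\subseteq\Sigma$, and $|Q|\le g$. Such a pair belongs to $S_{u,\sigma}$ if $\pi_e(\sigma)\notin Q$, to $S_{v,\sigma}$ if $\sigma\in Q$, and to no other set. A labeling that satisfies all the edges gives a cover with one set from each group.

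Conversely, view a cover with at most $gm/4$ sets as a list of labels at each vertex. Fewer than $m/4$ lists have more than $g$ labels. By regularity, at least half of the edges have lists of size at most $g$ at both ends. For such an edge $e=uv$, let $Q$ be the image under $\pi_e$ of the list of $u$. Since $(e,Q)$ is covered, the list of $v$ meets $Q$. Choosing a random label from each nonempty list therefore satisfies at least an $\eta$ fraction of the edges in expectation. So the formula is satisfiable. □

Create the switches for this alphabet $\mathcal S$, and give each of them weight $h^2m^h$. Besides the terminals and the switches, the graph $G$ has three kinds of vertices.

- The *root* $r$ has weight 0 and is adjacent to $s$ and $t$.
- Each word of length $h$ is a *leaf*. It has weight 1 and is adjacent to $r$.
- For $1\le i\le h$, each word $p$ of length $i-1$, each $u\in U$, and each sequence $\xi$ of $h-i$ groups, there is a *client* $(p,u,\xi)$ of weight 0. It is adjacent to $s_p$ and $t_p$. It is also adjacent to every leaf $pS_iS_{i+1}\cdots S_h$ such that $u\in S_i$ and the sequence of groups of $S_{i+1},\dots,S_h$ is $\xi$.

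**Lemma 15.** *If the formula is satisfiable, $G$ has a connected separator of weight $m^h$. Otherwise every connected separator has weight at least $h^2m^h$.*

*Proof.* Let $\mathcal R$ be a cover with one set from each group, and apply Lemma 9(ii). Let $X$ consist of $r$, the $m^h$ non-idle leaves, and all clients $(p,u,\xi)$ with $p$ not idle. Since $\mathcal R$ covers $U$, each of these clients is adjacent to a leaf in $X$. So $X$ is connected and has weight $m^h$.

Give each remaining leaf or client the color of its word. If $p$ is idle, the neighbors of $(p,u,\xi)$ are $s_p$, $t_p$, and extensions of $p$, all of which have the color of $p$. Hence $X$ is a separator.

Now suppose the formula is unsatisfiable, and let $X$ be a connected separator. Then $r\in X$, and we may assume that $X$ contains no switch. Color the switches as in Lemma 12, and apply Lemma 9(i).

Fix a selected word $p$ of length $i-1$ and a sequence $\xi$ of $h-i$ groups. Every client $(p,u,\xi)$ lies in $X$, because it is adjacent to both $s_p$ and $t_p$. Since $X$ is connected, each of these clients has a neighboring leaf in $X$. The $i$-th letters of these leaves cover $U$, so more than $(h+1)m$ different letters occur. Only $m$ letters extend $p$ to a selected word.

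Thus $X$ contains at least $hm$ leaves whose longest selected prefix is $p$ and whose last $h-i$ letters have the groups $\xi$. Such a leaf determines $p$ and $\xi$, so no leaf is counted twice. There are $m^{i-1}$ choices of $p$ and $m^{h-i}$ choices of $\xi$. Therefore
$$w(X)\ge\sum_{i=1}^hm^{i-1}\cdot m^{h-i}\cdot hm=h^2m^h.\qquad\square$$

**Theorem 16.** *Unless $NP\subseteq QP$, a minimum weight connected $s$-$t$ separator cannot be approximated in polynomial time within a factor of $\log^{2-\varepsilon}n$, for any fixed $\varepsilon>0$.*

*Proof.* The graph is built in time $\nu^{O(h\log h)}$, and Lemma 15 gives a gap of $h^2$. We may assume $\varepsilon<1$. Take $h=\lceil\log\nu\rceil^c$ with an integer $c\ge4/\varepsilon$. The construction is then quasi-polynomial, and $\log n=O(h^{1+2/c})$. Since $(1+2/c)(2-\varepsilon)<2$, we have $\log^{2-\varepsilon}n=o(h^2)$. □

## 5 Final Remarks

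Assuming $NP\not\subseteq QP$, the best exponent of $\log n$ in the approximation ratio of connected separator is 1 under edge costs and 2 under vertex weights. Since the plain $s$-$t$ problem is solvable exactly, the loss in Theorem 4 is also nearly optimal. The edge-cost bounds carry over to closed walks in place of trees, because the two optima differ by a factor of at most 2.

We have not closed the lower-order gaps. Each level of our constructions multiplies the size by at least a polynomial factor. A lower bound of $\Omega(\log n)$ under $P\ne NP$ would need a different idea. We also do not know whether Theorem 4 has an analogue for vertex weights that covers every separation requirement.

Finally, Fujito [9] asked about the directed version of tree cover, for which logarithmic bounds were later given by Nguyen [20]. One may likewise ask for a minimum cost branching whose vertices separate $s$ from $t$ in the underlying undirected graph. The contraction in Lemma 7 is not valid for branchings, since entering a component at one vertex need not give access to the others. We leave the approximability of this problem open.
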